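# The Age-Optimal Load of an FCFS Queue with Memoryless Arrivals: Sharp Bounds for All Increasing Age Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how heavily an infinite-buffer first-come-first-served (FCFS) queue should be loaded when neither the cost of stale information nor the shape of the service distribution is known. Consider $N$ Poisson sources whose packets have a common service distribution with finite mean. We prove that any load above $N\ln(1+1/N)$ can be reduced to that value so that the age of information (AoI) and the peak age of every source become stochastically no larger. For arbitrary strictly increasing cost functions, every Pareto optimum and every Nash equilibrium with finite costs has load at most $N\ln(1+1/N)$. For one source the bound is $\ln 2$, and it is attained for every $N$. If service is no more variable than exponential and the costs are functions of the AoI, the load is also at least $1/2$, and this constant is sharp. We then find the corresponding sharp bounds for one Bernoulli source in discrete time. In that model, among service distributions no more variable than geometric, only the geometric one has an arrival probability that minimizes every peak age cost.

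## I. Introduction

The age of information (AoI) at a destination is the time since the newest update it holds was generated. A source that feeds a first-come-first-served (FCFS) queue faces a tradeoff: rare updates leave long gaps, while frequent updates grow old in the buffer. Kaul, Yates and Gruteser [1] found that the average AoI is smallest at a load of about $0.53$ in the M/M/1 queue and about $0.625$ in the M/D/1 queue.

Exact formulas are now available for much wider models. The AoI distribution in single-source queues is derived in [2], and discrete time averages with general service in [3]. Cooperative and selfish rate selection in a shared M/M/1 queue are studied in [4], see also [5]. The average peak age of information (PAoI) in a shared M/G/1 queue is optimized in [6]. Inoue and Takine [7] obtain the transform of the AoI in that queue, and [8] learns the rate that minimizes the average AoI from observations.

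Applications seldom pay for age linearly. General increasing costs are considered in [9], [10], and violation probabilities in [11]. The best rate then depends on both the cost and the service distribution. Stochastic ordering removes the dependence on the cost, and it has been used to compare queue disciplines [12]. It is harder to apply to the update rate, whose two effects pull in opposite directions.

Our starting point is an observation of Kosta, Pappas, Ephremides and Angelakis [13]. In the Geo/Geo/1 queue with service probability $\mu$, they found that several polynomial costs of the PAoI share the minimizer $\lambda=1-\sqrt{1-\mu}$, and they stated this for all increasing polynomials. This raises a general question: how far can the optimal rate move when the cost and the service distribution change? We know of no earlier bound that is uniform in both, other than the stability condition.

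### A. Contributions

We answer this question for memoryless sources with a common service distribution of finite mean.

- For $N$ Poisson sources, every rate vector with load above $N\ln(1+1/N)$ is stochastically dominated, for both AoI and PAoI (Theorem 1). For one source, both ages increase stochastically with the rate once the load reaches $\ln 2$.
- If service is no more variable than exponential, loads below $1/2$ are dominated for the AoI (Theorem 2).
- For one Bernoulli source in discrete time, we find both thresholds as functions of the mean service time (Theorem 3). The lower one, which again needs a variability condition, is the constant of [13].

Section IV turns these results into bounds on optimal and equilibrium rates and shows that none of the thresholds can be improved. It also extends the observation of [13] to all non-decreasing costs, and proves a converse among distributions no more variable than geometric.

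## II. The AoI in a Shared FCFS Queue

Independent Poisson sources with rates $\lambda_1,\dots,\lambda_N>0$ send updates through one FCFS server with an infinite buffer. Service times are independent copies of a positive random variable $S$ with mean $m<\infty$. Write $\rho_i=\lambda_i m$ and assume that the load $\rho=\sum_i\rho_i$ is less than one. The system is stationary.

Let $\Delta_i$ be the AoI of source $i$ at a fixed time. Let $A_i$ be its PAoI, the time from the generation of a typical update to the delivery of the next update of that source.

For a random variable $X$ we write $X(x)=\Pr(X\le x)$ and $\bar X(x)=1-X(x)$. The relation $X\le_{st}X'$ means $\bar X\le\bar X'$. It is *strict* if the two distributions differ.

By the Pollaczek–Khinchine formula [14], the stationary workload is a geometric sum of independent terms,

$$W=L_1+\dots+L_\nu,\qquad \Pr(\nu=k)=(1-\sigma)\sigma^k,\quad k\ge0. \tag{1}$$

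Here $\sigma=\rho$ and $\bar L(t)=\mathbb E(S-t)^+/m$. Let $J$ be an independent variable distributed as $W$ given $W>0$, so that $\bar W=\sigma\bar J$. Put $K=\sigma/(1-\sigma)$.

The sum $W+J$ has $k$ terms with probability $k(1-\sigma)^2\sigma^{k-1}$. Differentiating the weights in (1) therefore gives

$$\frac{\partial W(x)}{\partial\sigma}=-\frac{\Pr(W\le x<W+J)}{1-\sigma}. \tag{2}$$

Fix a source $i$ and a number $s\ge0$. Let $U_s(t)$ be the workload at time $t$ in a queue that starts from $W+s$ and is fed only by the other sources. Let $Y$ be an independent exponential variable of rate $\lambda_i$, and put $Z_s=Y+U_s(Y)$. For $N=1$ this is $Z_s=\max(W+s,Y)$.

The next lemma rests on familiar arguments, see [11] for the AoI and [7] for the PAoI.

**Lemma 1.** *With independent service times $S$ and $S'$,*

$$\Delta_i\overset d=Z_0+S,\qquad A_i\overset d=Z_{S'}+S. \tag{3}$$

*Moreover, with $W$ and $Y$ independent,*

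$$\max(W+s,Y)\le Z_s\le_{st}W+s+Y. \tag{4}$$

*Proof.* The AoI at time $x$ is at most $x$ exactly when the first update of source $i$ generated after time $0$ is delivered by time $x$. Its delivery time is distributed as $Z_0+S$. For the PAoI, place time $0$ at the generation of an update. By the Poisson property, the workload just afterwards is $W+S'$.

The first bound in (4) holds because $t+U_s(t)$ is non-decreasing and at least $t$. For the second, start from $W$ and add a stream of source $i$ that is independent of $Y$. This gives a stationary workload $V(t)$ with $U_s(t)\le V(t)+s$. The variable $V(Y)$ is distributed as $W$ and is independent of $Y$. ∎

### A. Main Result

Define

$$\beta_N=N\ln\Big(1+\frac1N\Big).$$

**Theorem 1.** *The following hold for every $N\ge1$ and every common service distribution with finite mean.*

*(a) In the region $\beta_N\le\rho<1$, $\rho_i\ge\beta_N/N$, both $\Delta_i$ and $A_i$ are strictly stochastically increasing in $\lambda_i$.*

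*(b) Suppose that $\rho>\beta_N$, and choose $c$ with $m\sum_j\min(\lambda_j,c)=\beta_N$. Replacing each $\lambda_j$ by $\min(\lambda_j,c)$ makes every $\Delta_j$ and $A_j$ stochastically no larger. The decrease is strict for each source whose rate is reduced.*

*Proof.* See Appendix A. ∎

A bound from below needs an assumption on $S$. Indeed, take $N=1$ and recall that $\mathbb EW=\lambda\mathbb ES^2/(2(1-\rho))$. By (3), $\mathbb E\Delta-m$ is within a factor of two of $\mathbb EW+1/\lambda$. The load that minimizes $\mathbb E\Delta$ thus tends to zero as $\mathbb ES^2/m^2\to\infty$.

We call $S$ *no more variable than exponential* if

$$\mathbb E(S-t)^+\le m e^{-t/m},\qquad t\ge0. \tag{5}$$

This is the HNBUE class [15]. It contains the deterministic, uniform and Erlang distributions, and every distribution with increasing failure rate.

**Theorem 2.** *Assume (5), and keep the ratios of the rates fixed. Then every $\Delta_i$ is strictly stochastically decreasing in $\rho$ on $(0,1/2]$.*

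*Proof.* See Appendix B. ∎

## III. The Case of a Discrete Time Queue

Now one source generates an update at each integer time with probability $\lambda$, independently. Service times take values in $\{1,2,\dots\}$ and have mean $m=1/\mu\in(1,\infty)$. Assume $0<\lambda<\mu$ and put $q=1-\lambda$.

An update generated at $t_n$ is delivered at $t_n'=\max(t_n,t'_{n-1})+S_n$. We read the age just before any delivery, so that $\Delta_t=t-\max\{t_n:t_n'<t\}$. This convention matches the Geo/Geo/1 formulas of [13].

The stationary waiting time satisfies

$$\mathbb Ez^W=\frac{(1-\lambda m)(1-z)}{q-z+\lambda\mathbb Ez^S}=\frac{1-\lambda m}{q-\lambda\sum_{j\ge1}\bar S(j)z^j}.$$

Hence (1) and (2) hold with a positive integer variable $L$, where

$$\sigma=\frac{(m-1)\lambda}{q},\qquad \bar L(j)=\frac{\mathbb E(S-1-j)^+}{m-1}. \tag{6}$$

We define $J$ and $K$ as before. Let $Y$ be geometric on $\{1,2,\dots\}$ with parameter $\lambda$. The first update generated at or after time $0$ is delivered at $\max(W,Y-1)+S$. The argument of Lemma 1 then gives

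$$\Delta\overset d=\max(W+1,Y)+S,\qquad A\overset d=\max(W+S',Y)+S, \tag{7}$$

with all variables on the right independent.

Let $S_0$ have mean $m$ and take values in $\{\lfloor m\rfloor,\lceil m\rceil\}$. Put $\lambda_-=1-\sqrt{1-\mu}$, and let $\lambda_+$ be the value of $\lambda\in(0,1)$ that solves

$$\mathbb E\,q^{-(S_0-1)}=1+q. \tag{8}$$

The solution is unique because the two sides are monotone in opposite directions. For integer $m$, (8) reads $(1-\lambda)^{m-1}(2-\lambda)=1$.

We call $S$ *no more variable than geometric* if

$$\mathbb E(S-k)^+\le m(1-\mu)^k,\qquad k=0,1,\dots. \tag{9}$$

**Theorem 3.** *We have $\lambda_+<\mu$, and the following hold.*

*(a) For every service distribution with mean $m$, both $\Delta$ and $A$ are strictly stochastically increasing in $\lambda$ on $[\lambda_+,\mu)$.*

*(b) Under (9), $\Delta$ is strictly stochastically decreasing in $\lambda$ on $(0,\lambda_-]$.*

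*Proof.* See Appendix C. ∎

## IV. Non-linear Age Functions

Give each source its own non-negative, non-decreasing function $f_i$. Following [9], [13], its cost is either the average cost of update delay (CoUD), $\mathbb Ef_i(\Delta_i)$, or the peak version (PCoUD), $\mathbb Ef_i(A_i)$.

A rate vector is *Pareto optimal* if no stable vector lowers one cost without raising another. It is a *Nash equilibrium* if no source can lower its cost by a stable change of its own rate. For $N=1$, both notions mean that the rate is optimal.

**Theorem 4.** *Let the functions $f_i$ be strictly increasing.*

*(a) In the model of Section II, every Pareto optimum and every Nash equilibrium with finite costs satisfies $\rho\le\beta_N$. If (5) holds and all costs are CoUD, then*

$$\tfrac12\le\rho\le N\ln(1+1/N).$$

*(b) In the model of Section III, every optimal arrival probability with finite cost satisfies $\lambda\le\lambda_+$. If (9) holds and the cost is CoUD, then $\lambda_-\le\lambda\le\lambda_+$.*

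*Proof.* A strict stochastic decrease strictly lowers a finite cost.

Suppose that $\rho>\beta_N$. Theorem 1(b) rules out Pareto optimality. The fastest source has $\rho_i>\beta_N/N$, so by Theorem 1(a) it gains from a small reduction of its rate.

Suppose that $\rho<1/2$, with (5) and CoUD costs. By Theorem 2, all sources gain from a small proportional increase. Source $i$ gains at least as much if the others keep their old rates, because removing their packets cannot delay its own.

Part (b) follows in the same way from Theorem 3. ∎

If the $f_i$ are only non-decreasing, as for violation probabilities, the same comparisons show that restricting a joint optimization to these ranges loses nothing.

### A. Sharpness: Two Examples

*Example 1 (the upper bounds are attained).* Let $S\equiv m$ and $\gamma=\beta_N/(Nm)$. Give every source the function

$$f(t)=\int_0^t\frac{e^{\gamma u}}{(1+u)^3}\,du.$$

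If $\lambda_i<\gamma$, the first bound in (4) shows that source $i$ has infinite cost.

If all rates equal $\gamma$, then $\rho\,\mathbb Ee^{\gamma L}=1$, so Lundberg's inequality [16] gives $\bar W(t)\le e^{-\gamma t}$. By (4), the tails of $\Delta_i$ and $A_i$ are $O((1+t)e^{-\gamma t})$, and all costs are finite.

Any other vector with finite costs is capped to this one by Theorem 1(b). Hence $(\gamma,\dots,\gamma)$ is the unique minimizer of the total cost, for both CoUD and PCoUD. It is also a Nash equilibrium, by Theorem 1(a). Its load is exactly $\beta_N$.

In discrete time, take $S=S_0$ and $\gamma=-\ln(1-\lambda_+)$. The same argument, using (7) and (21) below, shows that $\lambda_+$ is the unique optimum.

*Example 2 (the lower bounds cannot be raised).* Let $S\equiv m$ and $f(t)=\mathbf 1\{t>m+y\}$, and write $\lambda=\rho/m$. The CoUD of source $i$ is $1-Z_0(y)$.

The density of $L$ is at most $1/m$, so $W(y)\le(1-\rho)e^{\lambda y}$. Also, $Z_0\le y$ whenever $W=0$ and the first arrival belongs to source $i$ and occurs before $y$. Together with (4), this gives

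$$(1-\rho)\lambda_iy\,e^{-y/m}\le Z_0(y)\le(1-\rho)\lambda_iy\,e^{y/m}.$$

The total cost is therefore $N-\rho(1-\rho)y/m+O(y^2)$, uniformly in the rates. For any $\delta>0$ and small enough $y$, equal rates with load $1/2$ beat all vectors with load at least $1/2+\delta$. This remains true if a small multiple of $t$ is added to $f$.

In discrete time, let $s_0$ be the least possible service time and take $f(t)=\mathbf 1\{t>s_0+1\}$. By (7), the CoUD is $1-\Pr(S=s_0)\lambda(1-\lambda m)/q$. Its unique minimizer is $\lambda_-$, for every service distribution.

### B. One Rate for All Cost Functions

For one source under (5), a rate chosen from the mean alone is nearly optimal at every quantile of the AoI.

**Proposition 1.** *Let $N=1$, assume (5), and write $\Delta^{(\rho)}$ for the AoI at load $\rho$. Then*

$$\Delta^{(1/2)}\le_{st}(2\ln2)\,\Delta^{(\rho)}\qquad\text{for all }\rho\in(0,1).$$

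*Proof.* By Theorems 1 and 2 we may assume $1/2\le\rho\le\ln2$. Lowering the load to $1/2$ decreases $W$ stochastically and multiplies $Y$ by $2\rho\le2\ln2$. Now use $\Delta\overset d=\max(W,Y)+S$. ∎

Exact optimality for all costs is exceptional.

**Proposition 2.** *Consider the discrete time queue under (9).*

*(a) Some $\lambda$ minimizes the PCoUD for every non-decreasing $f$ if and only if $S$ is geometric. In that case $\lambda=\lambda_-$.*

*(b) No $\lambda$ minimizes the CoUD for every non-decreasing $f$.*

*Proof.* See Appendix D. ∎

## V. Numerical Results

For $N=1,2,3,5,10$, the bound $\beta_N$ equals $0.693$, $0.811$, $0.863$, $0.912$ and $0.953$. The fraction of time that the server must be left idle is asymptotic to $1/(2N)$. The two optimal loads from [1] lie in $[1/2,\ln2]$, as Theorem 4 requires.

Table I lists the discrete time bounds, expressed as loads.

**Table I. Sharp bounds on the CoUD-optimal load under (9)**

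| $m$ | $10/9$ | $2$ | $3$ | $4$ | $5$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $m\lambda_-$ | 0.760 | 0.586 | 0.551 | 0.536 | 0.528 | 0.500 |
| $m\lambda_+$ | 0.797 | 0.764 | 0.735 | 0.723 | 0.717 | 0.693 |

The first column is the case $\mu=0.9$ plotted in [13]. There, every CoUD can be optimized by searching only over $0.683\le\lambda\le0.718$.

## VI. Final Remarks

The age-optimal load of an FCFS queue with Poisson sources has a sharp ceiling that depends only on the number of sources. Example 1 explains its value. At load $\beta_N$, with equal rates and deterministic service, long gaps and long waits have the same exponential decay rate. Theorem 1 shows that this balance in the far tail of one queue bounds the optimum at every age threshold, for every service distribution.

We have not treated source-dependent service distributions, several sources in discrete time, or queues in series. We also do not know whether Proposition 2 holds without (9).

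## Appendix A: Proof of Theorem 1

We begin with two lemmas. The first is a standard bound of the type found in [16], [17].

**Lemma 2.** *Let $t$, $L$ and $L_0$ all range over the non-negative reals, or all over the non-negative integers. Suppose that $\bar L(t)\ge\bar L_0(t)=(1-t/h)^+$ and $\sigma\mathbb Ee^{\gamma L_0}\ge1$, where $h,\gamma>0$. Then $\bar J(t)\ge e^{-\gamma t}$.*

*Proof.* The variable $J$ increases stochastically with $L$ and with $\sigma$. So we may assume $L=L_0$ and $\sigma\mathbb Ee^{\gamma L}=1$.

Since $\bar L(t+u)\le\bar L(t)\bar L(u)$, we have $\sigma\mathbb E[e^{\gamma(L-t)};L>t]\le\bar L(t)$. Hence

$$e^{-\gamma t}\le\bar L(t)+\sigma\mathbb E[e^{-\gamma(t-L)};L\le t].$$

The function $\bar J$ satisfies this relation with equality. Thus $\delta=\sup_t(e^{-\gamma t}-\bar J(t))^+$ obeys $\delta\le\sigma\delta$, and $\delta=0$. ∎

For the rest of this appendix time is continuous. Put $\epsilon=1-\rho$ and, for $x\ge0$,

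$$a=e^x\Pr(W\le x<W+J),\qquad b=\mathbb E[e^W;W\le x].$$

**Lemma 3.** *Suppose that $\bar J(t)\ge e^{-t}$ for all $t\ge0$. Define $\ell\in[0,x]$ by $\bar J(x)=e^{-\ell}$, and put $d=x-\ell$. Then*

$$W(x)=\epsilon+\rho(1-e^{-\ell}),\qquad b\ge\epsilon+\rho\ell,\qquad a-b\ge\epsilon(e^d-1). \tag{10}$$

*Proof.* The identity restates $\bar W=\rho\bar J$. The $u$-quantile of $e^J$ is at least $1/(1-u)$, so

$$b=\epsilon+\rho\,\mathbb E[e^J;J\le x]\ge\epsilon+\rho\int_0^{1-e^{-\ell}}\frac{du}{1-u}=\epsilon+\rho\ell.$$

Finally, $a-b=\mathbb E[e^x\bar J(x-W)-e^W;W\le x]$. The integrand is non-negative, and it equals $e^d-1$ on $\{W=0\}$. ∎

We now prove part (a). Fix $s\ge0$, and write $F(y)=\Pr(Z_s\le y)$ and $D=\lambda_i\,\partial/\partial\lambda_i$. The function $F$ vanishes for $y<s$ and is right-continuous. By Lemma 1, it suffices to prove

$$DF(y)<0\qquad\text{for all }y>s. \tag{11}$$

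Throughout, $x=y-s$. The operator $D$ does not depend on the unit of time. We choose the unit so that $\lambda_i=1$ at the point where the derivative is evaluated.

By Jensen's inequality, $\bar L(t)\ge(1-t/m)^+$. For $L_0$ uniform on $(0,m)$, the hypotheses give

$$\rho\,\mathbb Ee^{\lambda_iL_0}=\rho\,\frac{e^{\rho_i}-1}{\rho_i}\ge\beta_N\frac{1/N}{\beta_N/N}=1.$$

Lemma 2 yields $\bar J(t)\ge e^{-t}$, so (10) applies.

### A. One source

Let $\phi(u)=u/(e^u-1)$, which decreases from $\phi(0+)=1$. Here $F(y)=W(x)(1-e^{-\lambda_1y})$, so (2) gives

$$D\ln F(y)=-\frac{Ka}{e^xW(x)}+\phi(y).$$

Since $W(x)\le1-\rho e^{-x}$,

$$e^xW(x)\phi(y)\le(e^x-\rho)\phi(x)=x+\epsilon\phi(x)\le x+\epsilon.$$

For $\rho\ge\ln2$ we have $K\rho>1$ and $\rho+\ln\rho>0$. Thus, by (10) and $e^u\ge1+u$,

$$Ka\ge\rho e^d+K\rho\ell\ge1+\ln\rho+d+\ell>x+\epsilon.$$

This proves (11) for $N=1$.

### B. Several sources

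Let $N\ge2$. Write $\lambda_0$ for the total rate of the other sources, and put $\kappa=\rho_i/\epsilon$. The inequality $\ln(1+u)\ge2u/(2+u)$ gives $\beta_N\ge2N/(2N+1)$. Therefore

$$2\le\kappa\le K,\qquad K\ge4. \tag{12}$$

*Step 1: a renewal equation.* Let $B_s(y)=\Pr(U_s(y)=0)$. The process $\xi(t)=t+U_s(t)$ grows at unit speed while the queue is empty, jumps at arrivals, and is otherwise constant. Up to a null set, the event $\xi(Y)>y$ occurs in exactly one of three ways:

1. $\xi(0)>y$.
2. $U_s(y)=0$ and $Y>y$.
3. An arrival at a time $t<Y$ has $\xi(t-)\le y<\xi(t)$.

The third event has probability

$$\lambda_0\int_0^\infty e^{-\lambda_it}\Pr(\xi(t)\le y<\xi(t)+S)\,dt=\frac{\lambda_0}{\lambda_i}(F-F*S)(y),$$

where $(F*S)(y)=\mathbb EF(y-S)$. Hence

$$F+\frac{\lambda_0}{\lambda_i}(F-F*S)=H,\qquad H(y)=W(y-s)-e^{-\lambda_iy}B_s(y). \tag{13}$$

This is a time-domain form of the transform factorization in [7].

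With $p=\lambda_i/(\lambda_i+\lambda_0)$, the bounded solution of (13) is $F=\sum_{k\ge0}p(1-p)^kH*S^{*k}$. By (2) and (15) below, $DH$ is bounded on bounded intervals, locally uniformly in $\lambda_i$. The series can therefore be differentiated term by term. Applying $D$ to (13) and solving again gives

$$DF=\sum_{k\ge0}p(1-p)^k\,G*S^{*k},\qquad G=DH+H-F. \tag{14}$$

The function $G$ vanishes for $y<s$. It remains to prove that $G(y)\le0$ for $y\ge s$, strictly for $y>s$.

*Step 2: the probability of an empty queue.* We use the following classical facts [14]. Start the M/G/1 queue with arrival rate $\lambda_0$ from workload $w$. For $\theta>0$, let $\eta>0$ solve $\eta-\lambda_0(1-\mathbb Ee^{-\eta S})=\theta$.

- The time $C_w\ge w$ needed to empty the queue has $\mathbb Ee^{-\theta C_w}=e^{-\eta w}$ and mean $w/(1-\lambda_0m)$.
- The probability of being empty at time $t$ has Laplace transform $e^{-\eta w}/\eta$.

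Write $B=B_0$, extended by zero to negative arguments, and $C=C_S$. The Pollaczek–Khinchine formula gives

$$\int_0^\infty e^{-\theta t}B(t)\,dt=\frac{\mathbb Ee^{-\eta W}}\eta=\frac{\epsilon}{\theta-\lambda_i(1-\mathbb Ee^{-\theta C})}.$$

The transform of $B_s$ has the extra factor $e^{-\eta s}$. Both functions are right-continuous, so inversion gives

$$B(x)=\epsilon\sum_{k\ge0}\lambda_i^kc_k(x),\qquad B_s(y)=\mathbb EB(y-C_s). \tag{15}$$

Here $c_0=1$, and $c_k(x)$ is the integral of $\prod_{j\le k}\bar C(t_j)$ over $\{t_j\ge0,\ \sum_j t_j\le x\}$. Neither $c_k$ nor $C_s$ depends on $\lambda_i$.

We have $c_k(x)\le x^k/k!$ and $c_k(x)\le(\mathbb EC)^k$, where $\lambda_i\mathbb EC=\kappa/(1+\kappa)$. Also, $U_0(x)=0$ requires $W\le x$. At $\lambda_i=1$ these facts give

$$B(x)\le\min\{\epsilon e^x,\ \epsilon(1+\kappa),\ W(x)\}. \tag{16}$$

Since $D\epsilon=-\kappa\epsilon$, (15) implies $DB\ge-\kappa B+(B-\epsilon)$. The function $B$ is non-decreasing and $C_s\ge s$. Thus

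$$-DB_s(y)\le(\kappa-1)B_s(y)+\epsilon,\qquad B_s(y)\le B(x). \tag{17}$$

*Step 3: a bound on $G$.* By (2),

$$DH(y)=-\kappa e^{-x}a+ye^{-y}B_s(y)-e^{-y}DB_s(y).$$

By (4), $F(y)\ge\Pr(W+Y\le x)=W(x)-e^{-x}b$. Hence

$$H(y)-F(y)\le e^{-x}b-e^{-y}B_s(y).$$

Add these two relations and apply (17), using $\kappa\ge2$. With $M=(x+\kappa-2)B(x)+\epsilon$, we obtain

$$e^xG(y)\le-(\kappa a-b)+e^{-s}\big(M+sB(x)\big).$$

By (16), $(1-x)B(x)\le\epsilon$, so $B(x)\le M$. As $(1+s)e^{-s}\le1$, it follows that

$$e^xG(y)\le M-(\kappa a-b). \tag{18}$$

*Step 4: an elementary inequality.* Put $v=B(x)/\epsilon$ and $g(\ell)=\ell-1+e^{-\ell}$. By (10) and (16), $1+K\ell-v\ge Kg(\ell)$. Writing $\kappa a-b=\kappa(a-b)+(\kappa-1)b$ and using (10) again,

$$\frac{\kappa a-b-M}{\epsilon}\ge\kappa(e^d-1)+K\ell+(\kappa-2)(1+K\ell-v)-xv\ge R-x(v-\kappa),$$

where

$$R=\kappa(e^d-1-d)+(K-\kappa)\ell+(\kappa-2)Kg(\ell).$$

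By (12) and (16),

$$R\ge2(e^d-1-d)+2\min\{\ell,4g(\ell)\},\qquad v-\kappa\le\min\{1,e^x-2\}.$$

In particular $R\ge0$, strictly when $x>0$. This settles the case $x\le\ln2$.

For larger $x$, minimization in one variable gives

$$e^d-1-d\ge d+1-2\ln2,\qquad 4g(\ell)\ge\ell-1+3\ln(4/3).$$

Hence $R>2x-1.05$. If $x\ge\ln3$, this is larger than $x$. On $[\ln2,\ln3]$, the convex function $x(e^x-2)$ lies below $2x-1.05$, because it does so at both endpoints.

Thus $R\ge x(v-\kappa)$ for all $x\ge0$, strictly for $x>0$. Now (18) and (14) give (11), and part (a) is proved.

### C. Capping the rates

The definition of $c$ implies $cm\ge\beta_N/N$. Lower the rates that exceed $c$, one at a time. At every stage the load is at least $\beta_N$, and the source being slowed has $\rho_i\ge\beta_N/N$. By part (a), its own AoI and PAoI strictly decrease.

Slowing a source amounts to deleting some of its packets at random. This delays no other packet, so the ages of the other sources do not increase. This proves part (b). ∎

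## Appendix B: Proof of Theorem 2

Let $\lambda=\rho/m$ be the total rate. Write the arrival times after $0$ as $(E+\Gamma_j)/\lambda$, $j\ge0$. Here $E$ is a unit exponential variable, $\Gamma_0=0$, and $\Gamma_1,\Gamma_2,\dots$ are the points of an independent unit Poisson process.

Let $\Sigma_j$ be the total service time of the first $j$ arrivals. Suppose that the first update of source $i$ is the $n$th arrival. The distribution of $n$ depends only on the ratios of the rates. By the proof of Lemma 1 and the FCFS recursion,

$$\Delta_i\overset d=\Sigma_n+\max(W,\ E/\lambda+I),\qquad I=\max_{0\le j<n}(\Gamma_j/\lambda-\Sigma_j)\ge0.$$

The variable $I$ is non-increasing in $\lambda$, and $(\Sigma_n,I)$ is independent of $(W,E)$. It therefore suffices to show, for fixed $x>c\ge0$, that

$$\Pr\big(\max(W,E/\lambda+c)\le x\big)=W(x)\big(1-e^{-\lambda(x-c)}\big)$$

is strictly increasing in $\lambda$. Choose the unit of time so that $\lambda=1$. By (2), the logarithmic derivative is

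$$\phi(x-c)-K\Pr(W+J>x\mid W\le x). \tag{19}$$

Condition (5) says that $\bar L(t)\le e^{-t/m}$. Comparison with a geometric sum of exponentials gives $\bar J(t)\le e^{-(1-\rho)t/m}\le e^{-t}$, since $m=\rho\le1/2$. Therefore

$$\begin{aligned}\Pr(W+J>x\mid W\le x)&\le e^{-x}\,\mathbb E[e^W\mid W\le x]\le e^{-x}\,\mathbb Ee^{\min(W,x)}\\&=e^{-x}\Big(1+\int_0^xe^t\bar W(t)\,dt\Big)\le e^{-x}\Big(1+\frac x2\Big)<\phi(x).\end{aligned}$$

The last step uses $e^x\phi(x)=\frac x2+\frac x2\coth\frac x2$. Since $K\le1$ and $\phi(x-c)\ge\phi(x)$, the expression (19) is positive. ∎

## Appendix C: Proof of Theorem 3

By (7), we must study $\Pr(\max(W+s,Y)\le n+s)=W(n)(1-q^{n+s})$ for integers $n\ge0$ and $s\ge1$. The AoI corresponds to $s=1$. Since $\lambda q\,\partial\sigma/\partial\lambda=\sigma$, (2) gives

$$\lambda q\,\frac{\partial}{\partial\lambda}\ln\big[W(n)(1-q^{n+s})\big]=\psi(n+s)-K\Pr(W+J>n\mid W\le n), \tag{20}$$

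where $\psi(y)=y\lambda q^y/(1-q^y)$ is decreasing in $y$.

*Part (a).* Let $L_0$ be the variable that (6) associates with $S_0$. By Jensen's inequality, $\bar L(j)\ge\bar L_0(j)=(1-j/(m-1))^+$. Summing a geometric series gives

$$\sigma\,\mathbb Eq^{-L_0}=\frac{\mathbb Eq^{-(S_0-1)}-1}{q}. \tag{21}$$

At $\lambda_+$ this equals one. So $\sigma<1$ there, which means $\lambda_+<\mu$.

Let $\lambda\in[\lambda_+,\mu)$. Then (21) is at least one, and Lemma 2 gives $\bar J(j)\ge q^j$. Moreover,

$$1+q\le\mathbb E(1+\lambda/q)^{S_0-1}\le e^{(m-1)\lambda/q}=e^\sigma.$$

Thus $\sigma_0=\ln(1+q)$ satisfies $\sigma_0\le\min(\sigma,q)$.

Put $a=q^{-n}\Pr(W\le n<W+J)$. To make (20) negative for all $s\ge1$, it suffices to prove

$$Ka>n\lambda q+q(1-\sigma_0)\ge\frac{(n+1)\lambda q\,W(n)}{1-q^{n+1}}. \tag{22}$$

The second inequality follows from

$$W(n)\le(1-q^{n+1})+(q-\sigma_0)q^n,\qquad (n+1)\lambda q^n\le1-q^{n+1}.$$

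For the first, write $\bar J(n)=q^\ell$ with real $\ell\in[0,n]$. Put $d=n-\ell$ and $k=\lfloor\ell\rfloor$. Comparing the quantiles of $J$ and $Y$ up to level $1-q^\ell$ gives

$$\mathbb E[q^{-J};J\le n]\ge\frac{k\lambda+1-q^{\ell-k}}{q}\ge\frac{\ell\lambda}q,$$

where the last step uses the concavity of $u\mapsto1-q^u$. Splitting $a$ according to whether $W=0$, we obtain

$$Ka\ge\sigma q^{-d}+K\sigma\,\ell\lambda/q.$$

Since $\sigma\ge\sigma_0\ge2q/(2+q)$, we have $K\sigma\ge4q^2/(4-q^2)\ge q^2$. Also $\sigma_0e^{\sigma_0}=(1+q)\ln(1+q)>q$ and $1/q\ge e^\lambda$, so

$$\sigma q^{-d}>q\,e^{d\lambda-\sigma_0}\ge q(1+d\lambda-\sigma_0).$$

Together these bounds prove (22).

*Part (b).* By (6) and (9), $\bar L(j)\le(1-\mu)^j$. Comparison with a geometric sum of geometric variables gives $\bar J(j)\le r^j$, where $r=(1-\mu)/q$.

The condition $\lambda\le\lambda_-$ means $1-\mu\le q^2$. It implies

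$$r\le q,\qquad K=\frac{(1-\mu)\lambda}{\mu-\lambda}\le q,\qquad\sigma\le\frac q{1+q}.$$

Moreover, $K-q$ is strictly increasing in $\lambda$ and vanishes at $\lambda_-$. As in Appendix B,

$$\begin{aligned}\Pr(W+J>n\mid W\le n)&\le q^n\,\mathbb Eq^{-\min(W,n)}=q^n\Big(1+\frac\lambda q\sum_{j=0}^{n-1}q^{-j}\bar W(j)\Big)\\&\le q^n\Big(1+\frac{n\lambda}{1+q}\Big)\le q^n\frac{(n+1)\lambda}{1-q^{n+1}}=\frac{\psi(n+1)}q.\end{aligned} \tag{23}$$

The last inequality is an equality at $n=0$ and $n=1$. It is strict for $n\ge2$, because $y/(1-q^y)$ is strictly convex. Hence (20) with $s=1$ is positive for all $n$ when $\lambda<\lambda_-$. ∎

## Appendix D: Proof of Proposition 2

*Part (a).* Let $S$ be geometric. Then $L\overset d=S$, so $W+S'\overset d=J$, which has tail $r^x$ with $qr=1-\mu$. Therefore

$$\Pr(\max(W+S',Y)\le x)=1+(1-\mu)^x-q^x-r^x.$$

The product $q^xr^x$ does not depend on $\lambda$. So for every $x\ge1$ this probability is largest when $q=r$, that is, at $\lambda_-$. By (7), $\lambda_-$ minimizes $A$ stochastically.

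Conversely, suppose that $\lambda$ minimizes every PCoUD. Let $s_0$ be the least possible service time. Then $\lambda$ maximizes

$$\Pr(A\le2s_0)=\Pr(S=s_0)^2\,W(0)(1-q^{s_0}).$$

By (20), $K=\psi(s_0)\le\psi(1)=q$. Thus $\lambda\le\lambda_-$, and so $m\le1/(1-q^2)$.

The same $\lambda$ minimizes $\mathbb EA=1/\lambda+m+K\,\mathbb EL$, and (9) gives $\mathbb EL\le m$. Setting the derivative to zero yields

$$\frac q\lambda=K(1+K)\,\mathbb EL\le\frac{q(1+q)}{1-q^2}=\frac q\lambda.$$

Equality forces $K=q$ and $\mathbb EL=m$. Hence $\lambda=\lambda_-$ and $\bar L(j)=(1-\mu)^j$ for all $j$. By (6), $S$ is geometric.

*Part (b).* Suppose that $\lambda$ minimizes every CoUD. Then $\Delta(x)$ has zero derivative in $\lambda$ for every $x$. Convolution with $S$ is a triangular linear map with leading coefficient $\Pr(S=s_0)>0$. By (7) and induction on $n$, the expression (20) with $s=1$ vanishes for every $n$.

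The case $n=0$ gives $K=q$, so $\lambda=\lambda_-$. But then (23) is strict at $n=2$, which makes (20) positive. This is a contradiction. ∎

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

[2] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inf. Theory*, vol. 65, no. 12, pp. 8305–8324, 2019.

[3] V. Tripathi, R. Talak, and E. Modiano, "Age of information for discrete time queues," arXiv:1901.10463, 2019.

[4] R. D. Yates and S. K. Kaul, "The age of information: Real-time status updating by multiple sources," *IEEE Trans. Inf. Theory*, vol. 65, no. 3, pp. 1807–1827, 2019.

[5] S. K. Kaul and R. D. Yates, "Timely updates by multiple sources: The M/M/1 queue revisited," arXiv:2002.02817, 2020.

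[6] L. Huang and E. Modiano, "Optimizing age-of-information in a multi-class queueing system," in *Proc. IEEE ISIT*, 2015, pp. 1681–1685.

[7] Y. Inoue and T. Takine, "Exact analysis of the age of information in the multi-source M/GI/1 queueing system," arXiv:2404.05167, 2024.

[8] Y. Inoue, M. Mandjes, and L. Ravner, "Structure-aware online optimization of the age of information with unknown system statistics," arXiv:2610.13142, 2026.

[9] A. Kosta, N. Pappas, A. Ephremides, and V. Angelakis, "The cost of delay in status updates and their value: Non-linear ageing," *IEEE Trans. Commun.*, vol. 68, no. 8, pp. 4905–4918, 2020.

[10] Y. Sun and B. Cyr, "Sampling for data freshness optimization: Non-linear age functions," *J. Commun. Netw.*, vol. 21, no. 3, pp. 204–219, 2019.

[11] J. P. Champati, H. Al-Zubaidy, and J. Gross, "Statistical guarantee optimization for AoI in single-hop and two-hop FCFS systems with periodic arrivals," *IEEE Trans. Commun.*, vol. 69, no. 1, 2021.

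[12] A. M. Bedewy, Y. Sun, and N. B. Shroff, "Minimizing the age of information through queues," *IEEE Trans. Inf. Theory*, vol. 65, no. 8, pp. 5215–5232, 2019.

[13] A. Kosta, N. Pappas, A. Ephremides, and V. Angelakis, "The age of information in a discrete time queue: Stationary distribution and non-linear age mean analysis," arXiv:2002.08798, 2020.

[14] L. Takács, *Introduction to the Theory of Queues*. Oxford University Press, 1962.

[15] B. Klefsjö, "The HNBUE and HNWUE classes of life distributions," *Naval Res. Logist. Quart.*, vol. 29, pp. 331–344, 1982.

[16] J. F. C. Kingman, "Inequalities in the theory of queues," *J. Roy. Statist. Soc. B*, vol. 32, pp. 102–110, 1970.

[17] S. M. Ross, "Bounds on the delay distribution in GI/G/1 queues," *J. Appl. Probab.*, vol. 11, pp. 417–421, 1974.
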